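\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Oc}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\intr}{int}

\title{Navigation of a Quadratic Potential with Convex Obstacles:\\ A Sharp Condition on the Curvature Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient of a Rimon--Koditschek potential can stall behind a flat obstacle. Kumar, Paternain and Ribeiro corrected each repulsive term by an inverse Hessian and stated that, for a large tuning parameter, the resulting dynamics reach the target from almost everywhere among ellipsoids of any eccentricity. We show that this statement fails in every dimension $n\ge2$, and we replace it by a sharp theorem for general corrections and smooth strongly convex obstacles. For corrections that induce a nondegenerate gradient-like motion on the obstacle, we give a condition that is checked on one obstacle at a time. If all obstacles satisfy it, navigation is safe and almost globally convergent, however they are arranged. If an obstacle violates it, obstacles that satisfy it can be added so as to trap the agent. Every obstacle has a correction that satisfies the condition, for every target and in every dimension. In the plane it suffices to replace the center of the obstacle by a point on the ray to its farthest point. The Hessian correction satisfies the condition for all targets exactly when the axis ratio is at most $1+\sqrt2$.
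\end{abstract}

\noindent\textbf{Keywords:} Path Planning; Obstacle Avoidance; Navigation Functions; Almost Global Convergence.

\section{Introduction}

A simple way to steer an agent to a target is to add an attractive field and one repulsive field for each obstacle. In this paper we determine how the repulsive fields must be chosen for the sum to work in every arrangement of convex obstacles, and we show that such a choice is always possible.

The appeal of these sums is that they are smooth, have no memory and a single tuning parameter, and treat each obstacle without reference to the others. The gradient of the Rimon--Koditschek potential has this form and succeeds among spheres \cite{KR90}. Among other convex obstacles it requires a curvature condition \cite{FK12,PKR18}, as do the continuous feedback laws of \cite{AK19,CBT23}. Flat obstacles can be handled by leaving this class of fields. One can transform the free space into a sphere world \cite{RK92}, or modulate the attractive field around reference points in the obstacles \cite{HBS19}. One can also give the agent memory: hybrid controllers converge globally among separated ellipsoids \cite{BBD22} and among general convex obstacles \cite{SPT24}. Safety filters, which also add a repulsive term to a nominal field, can have stable undesired equilibria and limit cycles \cite{MCDC25}.

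The closest work is that of Kumar, Paternain and Ribeiro \cite{KPR}. They keep the additive form and multiply the gradient of each ellipsoidal obstacle by its inverse Hessian, which removes the stable equilibria behind flat obstacles. Their Theorem~1 asserts almost global convergence for arbitrary eccentricity, when the target avoids finitely many hyperplanes. However, a corrected field can carry the agent away from the target while it goes around an obstacle, and several obstacles can then pass the agent around forever. The first arXiv version of \cite{KPR} mentions this danger and argues that it does not arise for these dynamics. We show that it does.

Our main result says exactly how far from the target a correction may release the agent. It yields the conclusion sought in \cite{KPR}, with fields of the same additive form, for all smooth strongly convex obstacles and all targets. It also tells when the correction of \cite{KPR} can be kept. We use some standard ideas: oblique reflection as a limit of penalization \cite{LS84}, and broken orbits and transversality from Morse theory \cite{Sch93,Sm61}. Our explicit counterexample is a pinwheel, the familiar configuration with a cyclic visibility order (see \cite{Ed90} on such orders).

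Section~\ref{sec:problem} states the problem, and Section~\ref{sec:fields} gives the dynamics and the results. Section~\ref{sec:proof} proves the main theorem. Section~\ref{sec:exist} constructs a correction for every obstacle. Section~\ref{sec:examples} treats explicit corrections and the counterexample, and Section~\ref{sec:conclusion} concludes.

\section{Potential, Obstacles, and Navigation Dynamics}\label{sec:problem}

Let $n\ge2$ and put the target at the origin. The workspace $\X\subset\R^n$ is compact and convex with $0\in\intr\X$. The potential is $f_0(x)=\frac12x^\top Qx$ with $Q\succ0$. We call $\|x\|$ the \emph{height} of $x$ and write $\hat x=x/\|x\|$. Smooth means $C^\infty$.

\begin{assumption}[Obstacles are strongly convex]\label{as:obs}
The obstacles are $\Oc_i=\{\beta_i\le0\}$, $i=1,\dots,m$, where $\beta_i:\R^n\to\R$ is smooth and strongly convex. They have nonempty interiors, are pairwise disjoint, lie in $\intr\X$, and do not contain the target.
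\end{assumption}

This assumption is in force throughout. It covers all ellipsoids, and disjoint compact convex sets can be enclosed in such obstacles with arbitrarily small margin. The free space is $\F=\X\setminus\bigcup_i\Oc_i$. The goal is to have
\begin{equation}\label{eq:goal}
x(t)\in\F\ \text{ for all }t\ge0,\qquad \lim_{t\to\infty}x(t)=0
\end{equation}
for almost every $x(0)\in\F$.

\subsection{Gradient and Hessian corrected dynamics}

We study the dynamics
\begin{equation}\label{eq:dyn}
\dot x=-\Big(\prod_{j}\beta_j\Big)x+\frac{f_0}{k}\sum_{i=1}^m\Big(\prod_{j\ne i}\beta_j\Big)v_i(x),
\end{equation}
with tuning parameter $k>0$. For $Q=I$ and $v_i=\nabla\beta_i$, this is a positive multiple of the negative gradient of the Rimon--Koditschek potential $f_0/(f_0^k+\prod_j\beta_j)^{1/k}$. For an ellipsoid with quadratic $\beta_i$ and center $c_i$, the \emph{Hessian correction} is
\[
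v_i=(\nabla^2\beta_i)^{-1}\nabla\beta_i=x-c_i .
\]
With this choice \eqref{eq:dyn} is the system of \cite{KPR}.

\section{Corrected Navigation Fields}\label{sec:fields}

\subsection{Sliding dynamics}

We drop the index when discussing one obstacle $\Oc=\{\beta\le0\}$. A \emph{correction} for $\Oc$ is a smooth field $v:\R^n\to\R^n$ with $\nabla\beta^\top v>0$ on $\partial\Oc$. An example is the \emph{pivot correction} $v=x-p$ with $p\in\intr\Oc$.

Put $g(x)=\nabla\beta(x)^\top x$. The \emph{back} and the \emph{rim} of the obstacle, as seen from the target, are
\[
B=\{x\in\partial\Oc:g(x)\ge0\},\qquad \Sigma=\{x\in\partial\Oc:g(x)=0\},
\]
and we write $B^\circ=B\setminus\Sigma$. A ray from the origin that meets $\Oc$ meets $B$ exactly once, at its last point in $\Oc$. This point is in $\Sigma$ exactly when the ray is tangent to $\Oc$.

We will see that, as $k\to\infty$, the agent falls straight toward the target until it lands on a back. It then follows the \emph{sliding field}
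\begin{equation}\label{eq:S}
S=-x+\lambda v,\qquad \lambda=\frac{g}{\nabla\beta^\top v},
\end{equation}
which is tangent to $\partial\Oc$. On the rim,
\begin{equation}\label{eq:rim}
S=-x,\qquad \nabla g^\top S=-x^\top\nabla^2\beta\,x<0 .
\end{equation}
So orbits of $S$ cross $\Sigma$ transversally, and only when leaving $B$. A \emph{slide} from $y$ to $z$ is an orbit segment of $S$ that starts at $y\in B$ and ends at $z\in\Sigma$.

\subsection{Convergence guarantees}

Define the \emph{escape height} of $y\in B$ as the minimax value
\begin{equation}\label{eq:h}
h(y)=\inf\Big\{\max_{x\in\gamma}\|x\| : \gamma\text{ is a path in $B$ from $y$ to }\Sigma\Big\}.
\end{equation}
It does not depend on $v$, and $h(y)\ge\|y\|$. It is continuous, because $|h(y)-h(y')|$ is at most the diameter of any path in $B$ from $y$ to $y'$.

\begin{definition}
The pair $(\Oc,v)$ is \emph{regular} if the zeros of $S$ in $B$ are hyperbolic, their stable and unstable manifolds meet transversally, and some continuous $W:B\to\R$ strictly decreases along nonconstant orbits in $B$. A regular pair is \emph{admissible} if no zero of $S$ in $B$ is a sink and
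\begin{equation}\label{eq:adm}
\|z\|\le h(y)\qquad\text{for every slide from $y$ to $z$.}
\end{equation}
\end{definition}

For a regular pair the zeros are finite in number, and an orbit that stays in $B$ for all positive, or all negative, times converges to one of them. Pivot corrections are always regular and have no sink (Lemma~\ref{lem:pivot}). Condition \eqref{eq:adm} allows the agent to leave the obstacle higher than it landed, but only up to a height that every escape route must reach. It does not restrict the heights visited during a slide.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Suppose all pairs $(\Oc_i,v_i)$ are admissible. Then there is $K$ such that, for $k>K$, the set $\F$ is forward invariant under \eqref{eq:dyn} and every solution in $\F$ converges to an equilibrium. The target is asymptotically stable. The other equilibria in $\F$ are hyperbolic saddles, one for each zero of $S_i$ in $B_i$. In particular, \eqref{eq:goal} holds for almost every $x(0)\in\F$.
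\item[(b)] Suppose $(\Oc,v)$ is regular but not admissible, and $\intr\X$ contains a ball centered at $0$ that contains $\Oc$. Then one can add finitely many ellipsoids, each admissible with its Hessian correction, so that for every sufficiently large $k$ a nonempty open set of initial conditions in $\F$ fails to converge to the target.
\end{enumerate}
\end{theorem}

Thus no further regular pair can be allowed in part (a). For $v=\nabla\beta$ the height decreases along slides, so \eqref{eq:adm} is automatic. Only the absence of sinks remains, and this is what the curvature conditions of \cite{FK12,PKR18} ensure. The next theorem shows that with a suitable correction no curvature condition is needed.

\begin{theorem}\label{thm:exist}
Every obstacle has an admissible correction. It depends only on that obstacle and the target, and it can be chosen to vanish outside any prescribed neighborhood of the obstacle. Hence, in every world satisfying Assumption~\ref{as:obs}, the dynamics \eqref{eq:dyn} with these corrections and $k$ large achieve \eqref{eq:goal} from almost every initial condition.
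\end{theorem}

The last theorem concerns pivot corrections, for which \eqref{eq:dyn} is the formula of \cite{KPR} with the centers replaced by pivots. The \emph{axis ratio} of an ellipsoid is its longest semiaxis divided by its shortest.

\begin{theorem}\label{thm:pivot}
\begin{enumerate}
\item[(a)] Let $n=2$, and let $p\in\intr\Oc$ lie on the segment from the target to a point of $\Oc$ farthest from the target. Then $v=x-p$ is admissible.
\item[(b)] Let $n\ge2$. The Hessian correction of an ellipsoid is admissible for every position of the target outside it if and only if the axis ratio is at most $1+\sqrt2$.
\item[(c)] Let $n\ge3$. The ellipsoid $(x_1-2)^2+x_2^2+\frac1{16}\sum_{l\ge3}x_l^2\le1$ has no admissible pivot correction.
\end{enumerate}
\end{theorem}

The proof of Theorem~\ref{thm:main} has four steps.
\begin{itemize}
\item We prove invariance and identify the motion as $k\to\infty$ (Sections~\ref{sec:inv} and~\ref{sec:limit}).
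\item We describe the solutions near one obstacle (Section~\ref{sec:one}).
\item We exclude recurrence by examining the highest point at which the agent leaves an obstacle. By convexity, excursions above that height can be replaced by shortcuts through the obstacles (Section~\ref{sec:cycles}).
\item When \eqref{eq:adm} fails, we lead the agent from $z$ back to $y$ down a staircase of flat ellipsoids (Section~\ref{sec:trap}).
\end{itemize}

\begin{remark}\label{rem:false}
Theorems~\ref{thm:main}(b) and~\ref{thm:pivot}(b) contradict \cite[Theorem~1]{KPR} in every dimension $n\ge2$. Section~\ref{sec:pinwheel} gives an explicit planar example. The traps persist under small displacements of the target, so excluding targets on finitely many hyperplanes does not remove them. The proof in \cite{KPR} orders the obstacles by treating the borders of their Voronoi cells as pieces of hyperplanes. For ellipsoids these borders are in general curved.
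\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Put $\eps=1/k$. Dividing \eqref{eq:dyn} by $\prod_j\beta_j$ gives a system with the same orbits in $\F$:
\begin{equation}\label{eq:res}
x'=-x+\sum_i\mu_iv_i,\qquad \mu_i=\frac{\eps f_0}{\beta_i}.
\end{equation}

\subsection{Invariance of the free space}\label{sec:inv}

\begin{lemma}\label{lem:inv}
There is $c>0$ such that, for small $\eps$, the set $\F$ is forward invariant and every solution in $\F$ enters and remains in the compact set $\F_\eps=\{x\in\X:\beta_i(x)\ge c\eps\text{ for all }i\}$.
\end{lemma}

\begin{proof}
On $\partial\X$ the field is $q-x$ with $q=O(\eps)$. For small $\eps$ we have $q\in\intr\X$, so the field points into $\X$. On a fixed thin layer $\{0<\beta_i\le d\}$ we have $f_0\nabla\beta_i^\top v_i\ge a>0$, and the other $\beta_j$ are bounded away from zero. Hence $\beta_i'\ge a\eps/\beta_i-C$ there, with $C$ independent of $\eps\le1$. With $c=a/(C+1)$ and $c\eps\le d$, this gives $\beta_i'\ge1$ whenever $0<\beta_i\le c\eps$.
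\end{proof}

For fixed $\eps$ the factor $\prod_j\beta_j$ lies between positive constants on $\F_\eps$, so it suffices to study \eqref{eq:res}. On $\F_\eps$ the coefficients $\mu_i$, and hence the speed, are bounded uniformly in $\eps$.

\subsection{The limit motion}\label{sec:limit}

In what follows $x_\nu$ denotes a solution of \eqref{eq:res} in $\F_{\eps_\nu}$, where $\eps_\nu\to0$. By the Arzel\`a--Ascoli theorem such a sequence has a locally uniformly convergent subsequence. We call its limit a \emph{limit motion}, and we pass to subsequences without further mention.

\begin{lemma}\label{lem:limit}
A limit motion has the following properties.
\begin{enumerate}
\item[(i)] From a point of $B_i^\circ$ it follows $S_i$ until it reaches $\Sigma_i$, if it ever does.
\item[(ii)] From any other point it follows $x'=-x$, off the obstacles, for some positive time.
\item[(iii)] It does not meet $\partial\Oc_i\setminus B_i$, except possibly at its initial time.
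\item[(iv)] Its height strictly decreases in a fixed neighborhood of each $\Sigma_i$.
\end{enumerate}
In particular, its future is determined by its initial point.
\end{lemma}

\begin{proof}
The functions $\mu_i(x_\nu(t))$ have bounded weak-$*$ limits $\bar\mu_i\ge0$, which vanish almost everywhere on $\{t:\beta_i(x(t))>0\}$. The limit is Lipschitz and satisfies $x'=-x+\sum_i\bar\mu_iv_i$. At almost every time at which $\beta_i(x(t))=0$, the derivative of $\beta_i(x(t))$ is zero. This forces $\bar\mu_i=\lambda_i(x)$ and hence $x\in B_i$. So, almost everywhere, $x'=S_i$ if $x\in B_i^\circ$ and $x'=-x$ otherwise.

Near a point of $B_i^\circ$ we have $\beta_i'=-g_i<0$ whenever $\beta_i>0$. Thus $\beta_i$ cannot leave the value zero, which proves (i). Near a point of $\partial\Oc_i\setminus B_i$ we have $x'=-x$ and $\beta_i'=-g_i>0$, which proves (iii), and (ii) at such points. Near $\Sigma_i$ the velocity is close to $-x$, so by \eqref{eq:rim} both $\|x\|$ and $g_i$ strictly decrease. This proves (iv). It also shows that just after a visit to $\Sigma_i$ we have $g_i<0$, hence $x'=-x$ and $\beta_i'>0$. Off the obstacles (ii) is immediate.
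\end{proof}

\subsection{Navigating around one obstacle}\label{sec:one}

On a fixed small ball around the target, $x^\top x'=-\|x\|^2+O(\eps\|x\|^3)$. So for small $\eps$ the target is asymptotically stable and is the only nonempty compact invariant set in that ball. The zeros of the sliding fields are isolated in the same way.

\begin{lemma}\label{lem:local}
Let $e\in B_j$ be a hyperbolic zero of $S_j$ with $u$ unstable eigenvalues. There is a neighborhood $U$ of $e$ such that, for all small $\eps$, the system \eqref{eq:res} has exactly one nonempty compact invariant set in $U\cap\F$. It is a hyperbolic equilibrium with $u$ unstable eigenvalues.
\end{lemma}

The proof is in Appendix~\ref{app:local}. The next lemma covers arbitrarily long passages near a back.

\begin{lemma}\label{lem:pass}
Let $(\Oc_j,v_j)$ be admissible. Suppose that $x_\nu(a_\nu)\to y$, that $x_\nu(b_\nu)\to z$, and that the distance from $x_\nu(t)$ to $B_j$ tends to zero uniformly for $t\in[a_\nu,b_\nu]$. Then $y=z$ or $W_j(z)<W_j(y)$. If $z\in\Sigma_j$, then $\|z\|\le h_j(y)$.
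\end{lemma}

\begin{proof}
By Lemma~\ref{lem:limit}, a limit motion contained in $B_j$ is an orbit of $S_j$. If $b_\nu-a_\nu$ is bounded, then $z$ is on the forward orbit of $y$ and both claims follow.

Otherwise the orbit of $y$ stays in $B_j$ and converges to a zero $e_1$. If $z\ne e_1$, take a small closed ball around $e_1$ that contains neither $z$ nor another zero. Choose $t_\nu\in[a_\nu,b_\nu]$ with $x_\nu(t_\nu)\to e_1$, and let $a_\nu'$ be the first later time at which $x_\nu$ reaches the boundary of the ball. The limit motion from $e_1$ is constant, so $a_\nu'-t_\nu\to\infty$. Hence the backward orbit of $y'=\lim x_\nu(a_\nu')$ stays in the ball and converges to $e_1$, and $W_j(y')<W_j(e_1)\le W_j(y)$. Repeat the argument on $[a_\nu',b_\nu]$. No zero can occur twice, so we obtain a finite chain of orbits
\[
y\to e_1\to\dots\to e_l\to z .
\]
This proves the first claim.

Let $z\in\Sigma_j$. The inclination lemma \cite[Ch.~2]{PdM82} says that if a disc meets the stable manifold of a hyperbolic zero transversally, then its forward images contain discs arbitrarily $C^1$-close to any compact disc in the unstable manifold. Apply it to a small disc through $y$ transversal to the stable manifold of $e_1$. By regularity it can then be applied at $e_2,\dots,e_l$ in turn. We obtain orbits that start arbitrarily near $y\in B_j^\circ$ and pass arbitrarily near $z$. By \eqref{eq:rim} they give slides whose endpoints tend to $y$ and $z$. Now use \eqref{eq:adm} and the continuity of $h_j$.
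\end{proof}

\begin{lemma}\label{lem:escape}
If a path in $\R^n\setminus\intr\Oc$ joins $y\in B$ to $0$ and has height at most $\ell$, then $h(y)\le\ell$.
\end{lemma}

\begin{proof}
The shadow $H=\{tb:t\ge1,\ b\in B\}$ is closed and contains $y$ but not $0$. Its points $tb$ with $b\in B^\circ$ are interior to $H$ relative to $\R^n\setminus\intr\Oc$. So the maximal initial part of the path in $H$ ends at a point $tb$ with $b\in\Sigma$. The continuous map $tb\mapsto b$ sends this part to a path in $B$ from $y$ to $\Sigma$, and it does not increase heights.
\end{proof}

\subsection{Excluding cycles among the obstacles}\label{sec:cycles}

We claim that, for small $\eps$, every $\omega$-limit set is the target or one of the equilibria of Lemma~\ref{lem:local}. This proves part (a). Indeed, those equilibria have $1\le u\le n-1$, so they are saddles whose stable manifolds have measure zero.

Suppose the claim fails for solutions $x_\nu$ with $\omega$-limit sets $\Omega_\nu$. These sets are compact and connected, and we may assume that they converge in the Hausdorff metric to a compact connected set $\Omega$. By Section~\ref{sec:one}, we have a contradiction once we show that $\Omega$ is the target or a single zero of some $S_j$.

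Shift time so that $x_\nu([0,\infty))$ lies in $\F_{\eps_\nu}$ and within $1/\nu$ of $\Omega_\nu$. Then every limit of points $x_\nu(t_\nu)$ with $t_\nu\ge0$ is in $\Omega$. Conversely, every point of $\Omega$ is such a limit, with the $t_\nu$ as large as we please. So every point of $\Omega$ lies on a limit motion in $\Omega$ defined for all real times. Lemma~\ref{lem:limit}(iii) gives $\Omega\cap\Oc_i\subset B_i$.

Take $x\in\Omega\setminus\{0\}$ off the obstacles and follow its limit motion backward. It moves radially outward and, being bounded, meets an obstacle. By Lemma~\ref{lem:limit}(i) the meeting point is on a rim. Thus
\begin{equation}\label{eq:above}
\text{if $x\in\Omega\setminus\{0\}$ is off the obstacles, then $tx\in\Omega\cap\textstyle\bigcup_i\Sigma_i$ for some $t>1$.}
\end{equation}

Suppose first that $\Omega$ contains no rim point. By \eqref{eq:above} and connectedness, $\Omega=\{0\}$ or $\Omega\subset B_j$ for some $j$. In the second case Lemma~\ref{lem:pass} applies to any two points of $\Omega$ in both orders. So $\Omega$ is a single point, which must be a zero of $S_j$.

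It remains to show that $\Omega$ contains no rim point. Otherwise choose a highest one, $z\in\Omega\cap\Sigma_j$. Put $L=\|z\|$ and $D=\{\|x\|\le L\}$. By \eqref{eq:above}, every point of $\Omega$ off the obstacles has height less than $L$.

\emph{Step 1: shortcuts.} The closed sets $\Omega\cap D$ and $\Omega\cap\Oc_i$, $i=1,\dots,m$, cover $\Omega$. Since $\Omega$ is connected and meets $D$, each obstacle that meets $\Omega$ also meets $D$. Define $\Pi:\Omega\to D$ as the identity on $\Omega\cap D$, and on $\Omega\cap\Oc_i$ as the nearest-point projection onto the convex set $\Oc_i\cap D$. The definitions agree on overlaps, so $\Pi$ is continuous. Since the obstacles are disjoint, $\Pi$ maps $\Omega\setminus\Oc_j$ into $D\setminus\Oc_j$.

\emph{Step 2: the last return to $\Oc_j$.} By Lemma~\ref{lem:limit}(ii), $\Omega$ contains a point with $\beta_j>0$. Take $\delta>0$ so small that $\{\beta_j\le2\delta\}$ misses this point, the target and the other obstacles. For large $\nu$, the solution $x_\nu$ visits both $\{\beta_j<\delta\}$ and $\{\beta_j>2\delta\}$ at arbitrarily late times. So we can choose times $0<s_\nu<a_\nu<b_\nu$, with $b_\nu\to\infty$, such that:
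\begin{itemize}
\item $x_\nu(b_\nu)\to z$;
\item $a_\nu$ is the last time before $b_\nu$ at which $\beta_j=2\delta$;
\item $s_\nu$ is the last time before $a_\nu$ at which $\beta_j=\delta$.
\end{itemize}
Let $x_\nu(s_\nu)\to q_\delta$ and $x_\nu(a_\nu)\to p_\delta$. Both points are in $\Omega$ and off the obstacles. We claim that
\begin{equation}\label{eq:joined}
p_\delta\text{ is joined to $0$ by a path in }(\intr D)\setminus\Oc_j .
\end{equation}

The speed bound keeps $a_\nu-s_\nu$ away from zero. So the limit motion from $q_\delta$ satisfies $\beta_j\ge\delta$ for a positive time, and $g_j(q_\delta)\le0$. By convexity, $\beta_j(tq_\delta)\ge\delta+(t-1)g_j(q_\delta)\ge\delta$ for $0\le t\le1$. Next, the arcs $x_\nu([s_\nu,a_\nu])$ converge to a compact connected set $\Gamma\subset\Omega\cap\{\beta_j\ge\delta\}$ containing $q_\delta$ and $p_\delta$. Hence $[0,q_\delta]\cup\Pi(\Gamma)$ is a compact connected subset of $D\setminus\Oc_j$ containing $0$ and $p_\delta$. Scale it by a factor $\theta$ slightly less than one and add the segment $[\theta p_\delta,p_\delta]$. The result is a connected subset of the open set $(\intr D)\setminus\Oc_j$ containing $0$ and $p_\delta$. This proves \eqref{eq:joined}.

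\emph{Step 3: the last passage.} Consider the limit of $x_\nu(b_\nu+\cdot)$. By Lemma~\ref{lem:limit}(iv) and the speed bound, its height exceeds $L$ on an interval $[-\tau,0)$, with $\tau>0$ independent of $\delta$. On this interval it must therefore lie on an obstacle, which by continuity is $\Oc_j$. It follows that $b_\nu-a_\nu\ge\tau$ for large $\nu$.

Let $\delta\to0$ along a sequence for which $p_\delta$ converges, to $y$ say. For each $\delta$ choose $\nu$ large enough. The resulting arcs $x_\nu([a_\nu,b_\nu])$ lie in $\{\beta_j\le2\delta\}$ and approach $\Omega$, so they approach $\Omega\cap\Oc_j\subset B_j$. Their endpoints tend to $y$ and $z$. Lemma~\ref{lem:pass} gives
\begin{equation}\label{eq:lower}
h_j(y)\ge L .
\end{equation}
The arcs last at least $\tau$, so $y\in B_j^\circ$ by Lemma~\ref{lem:limit}(ii).

\emph{Step 4: the contradiction.} Since $g_j(y)>0$, there is $\eta>0$ such that the segment $[p_\delta,(1+\eta)p_\delta]$ misses all obstacles when $\delta$ is small. By \eqref{eq:above}, $(1+\eta)\|p_\delta\|\le L$, and so $\|y\|<L$. For small $\delta$, a short path in $(\intr D)\setminus\intr\Oc_j$ therefore joins $y$ to $p_\delta$. Continue it to $0$ by \eqref{eq:joined}. Lemma~\ref{lem:escape} gives $h_j(y)<L$, contradicting \eqref{eq:lower}. This proves part (a).

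\subsection{Building a trap}\label{sec:trap}

We first describe the slides of a pivot correction. That they move away from the axis through the pivot is the observation behind the local analysis in \cite{KPR}.

\begin{lemma}\label{lem:pivot}
Let $v=x-p$ with $p\in\intr\Oc$. The pair $(\Oc,v)$ is regular. The only zero of $S$ in $B$ is the point $e$ on the ray through $p$, and it is a source. Every other point of $B$ slides to the rim, and its direction $\hat x$ moves away from $\hat p$ along a great circle.
\end{lemma}

\begin{proof}
On $\partial\Oc$, convexity gives $\nabla\beta^\top(x-p)\ge-\beta(p)>0$. By \eqref{eq:S},
\[
\hat x'=-\frac{\lambda}{\|x\|}\big(p-(p^\top\hat x)\hat x\big).
\]
On $B^\circ$ we have $\lambda>0$, and $x\mapsto\hat x$ is a diffeomorphism onto an open subset of the unit sphere. Also $\hat x\ne-\hat p$ on $\Oc$, because $\Oc$ is convex and $0\notin\Oc$. So the only zero is at $\hat x=\hat p$, where the linearization is a positive multiple of the identity. The function $W=p^\top\hat x$ strictly decreases along all other orbits in $B$.
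\end{proof}

We now prove part (b). If $S$ has a sink in $B$, Lemma~\ref{lem:local} gives an asymptotically stable equilibrium other than the target, and nothing needs to be added. Otherwise there are a slide from $y$ to $z$ and a number $L$ with $h(y)<L<\|z\|$. Necessarily $y\in B^\circ$. Let $\mathbb S=\{\|x\|=L\}$.

\emph{A level path.} There is a path in $B$ of height less than $L$ from $y$ to some $z_1\in\Sigma$. Pushing it radially outward gives a path in $\mathbb S\setminus\Oc$ from $L\hat y$ to $L\hat z_1$. Let $C$ be the convex cone generated by $\Oc$. The set $\mathbb S\setminus C$ is connected: for a fixed $p\in\intr\Oc$, each of its points $w$ is joined in it to $-L\hat p$, since $w-tp\in C$ with $t\ge0$ would imply $w\in C$. Its closure contains $L\hat z_1$ and $L\hat z$, and neither point is in $\Oc$. Hence there is a piecewise geodesic path $\gamma$ in $\mathbb S$ from $L\hat z$ to $L\hat y$ at positive distance from $\Oc$.

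\emph{Plates.} Fix a small $\delta>0$. For a unit vector $c$ and $\rho>0$, a \emph{plate} is an ellipsoid of revolution with axis $\R c$ and center $\rho c$ that subtends a cone of half-angle $\delta$ at the target and lies in the shell
\[
\rho e^{-\delta^2}<\|x\|<\rho e^{\delta^2}.
\]
Sufficiently flat ellipsoids fit in this shell because $1/\cos\delta<e^{\delta^2}$. All rim points of a plate have the same height, so \eqref{eq:adm} holds. By Lemma~\ref{lem:pivot}, a plate with its Hessian correction is admissible.

In geodesic polar coordinates about $c$ on the unit sphere, falling onto the plate and sliding off changes the direction of the agent by $(\vartheta,\omega)\mapsto(\delta,\omega)$, for $0<\vartheta<\delta$. By choosing $c$ we can therefore move a given direction by any distance in $(0,\delta)$ along any given unit tangent vector $\xi$. The derivative of this step kills $\xi$. On $\xi^\perp$ it is a multiple of parallel transport along the step.

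\emph{The staircase.} Start at $\hat z$ with an orthonormal tangent frame, which we transport along each step. Take $n-1$ steps of length $\delta/2$, one along each vector of the frame. Their composition has derivative zero at $\hat z$. Then take steps that return to $\hat z$, follow the directions of $\gamma$, and end exactly at $\hat y$. This can be done with $N=O(1/\delta)$ steps in all. Realize step $l$ by a plate with $\rho=Le^{-2l\delta^2}$, $l=1,\dots,N$. The shells are disjoint and lie below $\mathbb S$. Since $N\delta^2=O(\delta)$, the plates and the falls between them are within $O(\delta)$ of $\gamma$. For small $\delta$ they miss $\Oc$ and lie above the height $\|y\|$.

\emph{The return map.} In this world, the limit motion from $L\hat z$ visits the plates in order, falls onto $y$, slides to $z$, and falls back to $L\hat z$. All landings and rim crossings are transversal. So following this circuit defines a smooth return map $R$ near $L\hat z$ in $\mathbb S$, with $R(L\hat z)=L\hat z$ and derivative zero there. Choose a small closed cap $\Delta$ around $L\hat z$ that $R$ maps into its relative interior.

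By the uniqueness in Lemma~\ref{lem:limit} and compactness, solutions of \eqref{eq:res} starting in $\Delta$ converge to the corresponding limit motions as $\eps\to0$, uniformly over $\Delta$ and over bounded time intervals. The limit motions return across $\mathbb S$ transversally. Hence, for all small $\eps$, every solution starting in $\Delta$ returns to $\Delta$ after a time bounded away from zero. It does so forever, and cannot converge to the target. The field is transversal to $\Delta$, so these solutions fill a set with nonempty interior. This proves part (b). \qed

\medskip
By transversality, the return map on the fixed section $\Delta$ depends continuously on the position of the target. So it still maps $\Delta$ into its interior after a small displacement of the target, as claimed in Remark~\ref{rem:false}.

\section{Proof of Theorem \ref{thm:exist}}\label{sec:exist}

Let $r=\|x\|$, regarded as a function on $\partial\Oc$. In this section gradients and Hessians of functions on $\partial\Oc$ are intrinsic. We construct a function $W$ that equals $r$ near the rim, is at most $h$ on $B$, and has no local minimum in $B^\circ$. We then choose $v$ so that slides descend $W$.

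Let $\sigma=\min_\Sigma r$ be attained at $z_0$. We need the following function, which is constructed in Appendix~\ref{app:psi}.

\begin{lemma}\label{lem:psi}
There is a smooth $\psi:B^\circ\to(0,\infty)$ without critical points that tends to $+\infty$ at every point of $\Sigma\setminus\{z_0\}$.
\end{lemma}

\subsection{A function below the escape height}

Let $S_0=-r\nabla r$, the tangential part of $-x$. By \eqref{eq:rim}, there is $\gamma\in(0,\max_Bg)$ such that the derivative of $g$ along $S_0$ is negative on the collar $A=B\cap\{g\le\gamma\}$. In particular $r$ has no critical point in $A$. Each point of $B$ with $g=\gamma$ flows to $\Sigma$ under $S_0$, with $r$ strictly decreasing. By compactness, $r\ge\sigma+4\eta$ on $B\cap\{g=\gamma\}$ for some $\eta>0$. Every path from the core $B_\gamma=B\cap\{g\ge\gamma\}$ to $\Sigma$ meets this level set, so
\begin{equation}\label{eq:core}
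h\ge\sigma+4\eta\quad\text{on }B_\gamma .
\end{equation}

Put $G=\sigma+2\eta+\alpha\psi$, with $\alpha>0$ so small that $G\le\sigma+3\eta$ on $B_\gamma$. Then $G\le r-\eta$ where $g=\gamma$. Also $G>r+\eta$ near $\Sigma$. Near $z_0$ this holds because $r<\sigma+\eta$, and near the other rim points because $\psi\to\infty$.

Let $\theta:\R\to\R$ be smooth and even, with $\theta(t)=|t|$ for $|t|\ge1$ and $\theta''>0$ on $(-1,1)$. Then $\theta(t)\ge|t|$. For $0<\tau<\eta$, define the smoothed minimum
\[
W_0=\frac{r+G}{2}-\frac\tau2\,\theta\Big(\frac{r-G}{\tau}\Big)\quad\text{on }A\setminus\Sigma .
\]
Set $W_0=G$ on $B_\gamma$ and $W_0=r$ on $\partial\Oc\setminus B^\circ$. The formula agrees with $G$ near $\{g=\gamma\}$ and with $r$ near $\Sigma$, so $W_0$ is smooth. We have $W_0\le r\le h$ on $A$, and $W_0\le h$ on $B_\gamma$ by \eqref{eq:core}.

A critical point of $W_0$ in $B$ lies in the compact set $E=\{x\in A\setminus\Sigma:|r-G|\le\eta\}$. With $t=(r-G)/\tau$, it satisfies
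\[
(1-\theta'(t))\nabla r+(1+\theta'(t))\nabla G=0 .
\]
The norms of $\nabla r$ and $\nabla G$ lie between positive constants on $E$. So $|\theta'(t)|$ is bounded away from $1$, and hence $\theta''(t)$ is bounded away from $0$, independently of $\tau$. The two gradients point in opposite directions, so $\|\nabla r-\nabla G\|$ is also bounded away from $0$. The Hessian of $W_0$ at this point is
\[
O(1)-\frac{\theta''(t)}{2\tau}(\nabla r-\nabla G)(\nabla r-\nabla G)^\top .
\]
Fix $\tau$ so small that it has a negative eigenvalue at every critical point in $B$.

Take a cutoff $\chi\ge0$ supported in $B^\circ$ and equal to $1$ near these critical points. Put $W=W_0-\chi a$, where $a$ is a small affine function on $\R^n$ that is positive on $B$. By Sard's theorem, we can choose $a$ so that the critical points of $W$ in $B$ are nondegenerate. For small $a$ each still has a negative Hessian eigenvalue. Moreover $W\le h$ on $B$, and $W=r$ near $\Sigma$.

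\subsection{The correction}

At a critical point of $r$ in $\partial\Oc\setminus B$ we have $x=-\mu\nabla\beta$ with $\mu>0$. The Hessian of $r^2/2$ there is the restriction of $I+\mu\nabla^2\beta\succ0$ to the tangent space. So $W$ is a Morse function on all of $\partial\Oc$.

For a Morse function on a closed manifold, the Riemannian metrics for which all stable and unstable manifolds of the gradient are transversal are dense \cite{Sm61,Sch93}. Fix a thin collar $\{|g|\le\gamma'\}$ of $\Sigma$ on which $W=r$ and $g$ has negative derivative along $-\nabla W$. This derivative stays negative for all metrics close to the induced one. Take such a metric with the transversality property, and interpolate inside the collar so that it equals the induced metric near $\Sigma$. An orbit joining two critical points in $B$ never enters the collar, since it would then leave $B$. So transversality along these orbits is preserved.

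Put $S=-r\nabla W$ in this metric. Then $S=S_0$ near $\Sigma$. Define
\begin{equation}\label{eq:v}
v=\frac{\nabla\beta}{\|\nabla\beta\|^2}+\frac{S-S_0}{g}\quad\text{on }B^\circ,\qquad
v=\frac{\nabla\beta}{\|\nabla\beta\|^2}\quad\text{on }\partial\Oc\setminus B^\circ .
\end{equation}
This field is smooth on $\partial\Oc$. Extend it smoothly to $\R^n$ with support in the prescribed neighborhood. On $\partial\Oc$ we have $\nabla\beta^\top v=1$, so $\lambda=g$ and the sliding field on $B$ is $S_0+(S-S_0)=S$. The pair is regular and has no sink in $B$. For every slide,
\[
\|z\|=W(z)\le W(y)\le h(y).
\]
So the pair is admissible. The last assertion of the theorem follows from Theorem~\ref{thm:main}(a). \qed

\section{Explicit Corrections and Examples}\label{sec:examples}

We now prove Theorem~\ref{thm:pivot}. By Lemma~\ref{lem:pivot}, only \eqref{eq:adm} is in question. Note also that a source of $S$ gives $u=n-1$ in Lemma~\ref{lem:local}. So with admissible pivots and large $k$, the initial conditions that fail to converge lie on $m$ curves.

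\subsection{Obstacles in the plane}

In part (a) the back is an arc, and the source $e$ is a highest point of $\Oc$. Consider a slide from $y$ to $z$, so that $y$ lies between $e$ and $z$. A path in $B$ from $y$ to the rim either ends at $z$ or passes through $e$. In both cases it reaches height at least $\|z\|$, which is \eqref{eq:adm}.

\subsection{The threshold for the Hessian correction}

Let the axis ratio be $\kappa\le1+\sqrt2$, and consider a slide from $y$ to $z\ne y$. Choose linear coordinates in which $\Oc$ is a unit ball. In these coordinates the squared height is a positive multiple of $x^\top Mx$, where $I\preceq M\preceq\kappa^2I$. The slide lies in a plane through the target and the center. In suitable orthonormal coordinates of that plane the center is $(\ell,1)$ with $\ell>0$, and
\[
z=(\ell,0),\qquad y=(\ell+\sin t,\ 1-\cos t),\qquad 0<t<\tfrac\pi2+\varphi,\qquad \tan\varphi=1/\ell .
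\]
The value $t=\pi/2+\varphi$ corresponds to the source. Let $\vartheta$ be the angle between $a=y-z$ and $b=y+z$ in these coordinates. Then
\[
\cot\vartheta=\frac{2\ell\sin t+2(1-\cos t)}{2\ell(1-\cos t)}
=\cot\frac t2+\tan\varphi
>\frac{1-\sin\varphi}{\cos\varphi}+\tan\varphi=\frac1{\cos\varphi}>1 .
\]
Hence $\cot(\vartheta/2)>\cot(\pi/8)=1+\sqrt2\ge\kappa$. The matrix $yy^\top-zz^\top=\frac12(ab^\top+ba^\top)$ has nonzero eigenvalues $\frac12|a||b|(\cos\vartheta\pm1)$. Therefore
\[
y^\top My-z^\top Mz\ge\tfrac12|a||b|\big[(1+\cos\vartheta)-\kappa^2(1-\cos\vartheta)\big]>0 .
\]
In the original coordinates this says $\|z\|<\|y\|\le h(y)$.

Now let $\kappa>1+\sqrt2$. The ellipse $(\sqrt2\cos t,\ \sin t+s\cos t)$ has axis ratio $\kappa$ when $\kappa+1/\kappa=(3+s^2)/\sqrt2$, and this equation has a solution $s>1$. Up to similarity, this ellipse is the section of $\Oc$ through its longest and shortest axes. Place the target in the plane of that section so that the center is at $(0,d)$. As $d\to\infty$, the height at parameter $t$ is
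\[
d+\sin t+s\cos t+o(1).
\]
The source $e$ is at $t=\pi/2$, and the parameters of the two rim points of the section tend to $0$ and $\pi$. The arc from $e$ to the second rim point shows that $h(e)\le d+1+o(1)$. Points $y$ with parameter just below $\pi/2$ slide to the first rim point, whose height is $d+s+o(1)$. Since $h$ is continuous, \eqref{eq:adm} fails for large $d$. This proves part (b).

For comparison, the uncorrected gradient already has a sink for an ellipse with semiaxes $a>\sqrt2\,b$ when the target is just outside one end of the minor axis. The distance to the other end is then close to $2b$, which is less than the radius of curvature $a^2/b$.

\subsection{Failure of pivots in higher dimensions}

For the ellipsoid in part (c), $B=\partial\Oc\cap\{x_1\ge3/2\}$. The rim points with $x_2=0$ have height $\sqrt{57}/2>7/2$. The arc of $B$ in the $(x_1,x_2)$-plane joins the rim points $(3/2,\pm\sqrt3/2,0,\dots,0)$ and has height at most $3$.

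Fix any pivot, with source $e$. Since $\dim B\ge2$, we can perturb this arc, keeping its endpoints, so that it avoids $e$ and has height at most $7/2$. By Lemma~\ref{lem:pivot} and \eqref{eq:rim}, the endpoint $z(y)$ of the slide from $y$ is continuous on $B\setminus\{e\}$, and $z(y)=y$ on $\Sigma$. So the second coordinate of $z(y)$ vanishes at some point $y$ of the perturbed arc. There $h(y)\le7/2<\|z(y)\|$. This completes the proof of Theorem~\ref{thm:pivot}. \qed

\subsection{A pinwheel of ellipses}\label{sec:pinwheel}

Let $\X$ be the disc of radius $3$. Rotate the ellipse
\[
(x_1-1)^2/\tau^2+(x_2-1)^2\le1
\]
about the origin by the $24$ multiples of $15^\circ$, and give each copy its Hessian correction. As $\tau\to0$ the ellipses tend to the rotations of the segment $\{1\}\times[0,2]$. This segment has at most one point of each height, so its rotations are disjoint. Hence so are the ellipses for small $\tau$.

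Measure polar angles from the foot of a segment. Its center is at $45^\circ$ and its tip is at $\arctan2\approx63.4^\circ$. The radial fall from the tip first meets the next segment, at the angle $\arctan2-15^\circ\approx48.4^\circ$, which is strictly between the center and the tip.

Fix $\tau$ small enough that these strict inequalities persist. By Lemma~\ref{lem:pivot}, a limit motion leaving the counterclockwise rim point of one ellipse lands on the next ellipse and slides to its counterclockwise rim point. After $24$ slides it closes up, and its return map is locally constant. The return map argument of Section~\ref{sec:trap} applies. For every large $k$, the dynamics of \cite{KPR} therefore carry an open set of initial conditions around the target forever. By Theorem~\ref{thm:pivot}(a), moving each pivot onto the ray to the farthest point of its ellipse restores almost global convergence.

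\section{Conclusions}\label{sec:conclusion}

Removing the stable equilibria behind each obstacle is not enough for a sum of attractive and repulsive fields to navigate. For regular corrections, the one further requirement is that the agent be released no higher than its escape height. This requirement can be met for every smooth strongly convex obstacle and every target. A pivot suffices in the plane, and the Hessian correction suffices up to the axis ratio $1+\sqrt2$ in any dimension.

Three questions remain. Our constant $K$ comes from a compactness argument, and an explicit bound would be useful. The correction of Theorem~\ref{thm:exist} uses the whole shape of its obstacle and a generic perturbation, so a closed formula for very eccentric ellipsoids in dimension $n\ge3$ is still wanted. Finally, the value $1+\sqrt2$ is sharp as a condition on one obstacle, but our traps also contain very flat ellipsoids. We do not know the best bound that can be imposed on all axis ratios at once.

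\appendix

\section{Proof of Lemma \ref{lem:local}}\label{app:local}

We use the inertia theorem \cite{OS62}. A real matrix $J$ has no eigenvalue on the imaginary axis if and only if $J^\top P+PJ\prec0$ for some symmetric $P$. In that case $J$ has as many unstable eigenvalues as $P$ has negative eigenvalues.

Take a chart $\xi\in\R^{n-1}$ of $\partial\Oc_j$ centered at $e$, and extend it to be constant along the flow of $v_j$. Then $(\xi,b)$, with $b=\beta_j$, are coordinates near $e$. The singular term of \eqref{eq:res} does not act on $\xi$, so
\[
\xi'=Y(\xi,b,\eps),\qquad b'=-p(\xi,b,\eps)+\eps\,\frac{q(\xi,b)}{b}
\]
with smooth $Y,p,q$. Here $Y(\cdot,0,0)$ represents $S_j$, $q=f_0\nabla\beta_j^\top v_j$, and $p=g_j+O(\eps)$. Since $e\in B_j^\circ$, both $p$ and $q$ are positive near $e$ for small $\eps$. Put $b=\eps s$. The system becomes
\[
\xi'=Y(\xi,\eps s,\eps),\qquad \eps s'=Z(\xi,s,\eps):=-p(\xi,\eps s,\eps)+\frac{q(\xi,\eps s)}{s}.
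\]

Let $s_0=q(0,0)/p(0,0,0)$. On a compact invariant set in $U\cap\F$ we have $s=q/p$ at the maximum and at the minimum of $s$. So on that set $(\xi,s)$ is as close to $(0,s_0)$ as we wish, once $U$ and $\eps$ are small.

At $(\xi,s,\eps)=(0,s_0,0)$ the right-hand sides $(Y,Z)$ vanish, and their Jacobian in $(\xi,s)$ is
\[
\begin{pmatrix}J&0\\ w^\top&-a\end{pmatrix},\qquad a=q(0,0)/s_0^2>0,
\]
where $J$ is the linearization of $S_j$ at $e$ and $w$ is some vector. The implicit function theorem gives an equilibrium $(\xi_\eps,s_\eps)\to(0,s_0)$. Let $(\tilde\xi,\tilde s)$ be the deviation from it. Choose a symmetric $P$ with $J^\top P+PJ\preceq-(1+\|w\|^2/a)I$, and put $V=\tilde\xi^\top P\tilde\xi+\eps\tilde s^2$. Then
\[
V'=2\tilde\xi^\top PY+2\tilde sZ\le-\|\tilde\xi\|^2-a\tilde s^2+o(1)\big(\|\tilde\xi\|^2+\tilde s^2\big),
\]
where $o(1)$ tends to zero as $(\xi,s,\eps)\to(0,s_0,0)$.

So, for small $U$ and $\eps$, we have $V'<0$ on the invariant set except at the equilibrium. Since $V'=0$ at the maximum and the minimum of $V$ on that set, $V$ is constant on it and the set is the equilibrium. The same estimate holds for the linearized system. By the inertia theorem the equilibrium is hyperbolic, and its number of unstable eigenvalues is the number of negative eigenvalues of $P$, which is $u$. \qed

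\section{Proof of Lemma \ref{lem:psi}}\label{app:psi}

Since $0\notin\Oc$, some linear function $\ell$ is positive on $\Oc$. The central projection $q=x/\ell(x)$ is a homeomorphism of $B$ onto a convex body $\mathcal D$ in the hyperplane $\{\ell=1\}$. It is a diffeomorphism of $B^\circ$ onto the relative interior of $\mathcal D$. On this hyperplane define
\[
\phi(q)=-\min_{t>0}\ t\,\beta(q/t).
\]
The expression being minimized tends to $+\infty$ as $t\to0$, by strong convexity, and as $t\to\infty$, because $\beta(0)>0$. Its second derivative in $t$ is $q^\top\nabla^2\beta(q/t)\,q/t^3>0$. So the minimizer is unique and $\phi$ is smooth. The function $t\beta(q/t)$ is jointly convex in $(q,t)$, so $\phi$ is concave \cite[Sec.~3.2]{BV04}. It is positive in the relative interior of $\mathcal D$, where the ray through $q$ meets $\intr\Oc$. It is zero on the relative boundary, where the ray is tangent.

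Let $q_0$ be the image of $z_0$, and put
\[
\psi=\frac{\|q-q_0\|^2}{\phi(q)} .
\]
This function tends to $+\infty$ at every boundary point other than $q_0$. Along a ray $q=q_0+tw$ in the interior of $\mathcal D$, the ratio $\phi(q_0+tw)/t$ is positive and nonincreasing, because $\phi$ is concave and $\phi(q_0)=0$. So $\psi/t$ is nondecreasing, and $d\psi/dt\ge\psi/t>0$. Hence $\psi$ has no critical point. \qed

\end{document}
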